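\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Cost-Backlog Tradeoff of Online Service Chaining under I.I.D.\ States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic dual gradient method with stepsize $\epsilon$ can place and operate virtual network functions online. The main theorem of Chen \emph{et al.} (2018) states that, for i.i.d.\ network states, its time-average cost is within $\mathcal{O}(\epsilon)$ of the optimum over all stable policies, causal or not, and that its backlog is $\mathcal{O}(1/\epsilon)$ under a slackness condition. This paper derives both bounds from one elementary inequality, for a stabilizable platform with bounded arrivals and prices of finite mean. The inequality compares the method with a single slot of an arbitrary policy. No relaxed problem, optimal stationary policy, or second drift calculation is needed. The cost gap we obtain is $\epsilon NB$, where $N$ is the number of virtual machines and $B$ is the published constant. A closed-form example shows that the published gap $\epsilon B$ is false and that a factor of order $N$ is necessary. A separate argument proves the theorem's lower bound on the cost without slackness, a case that the original proof does not treat.
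\end{abstract}

\section{Introduction}

Network Function Virtualization (NFV) delivers a network service by passing it through an ordered chain of virtual network functions (VNFs) hosted on virtual machines (VMs). Since arrivals and prices are random, the decisions on placement, processing and routing have to be made online. Chen \emph{et al.}~\cite{chen} make them by minimizing the current cost plus $\epsilon$ times the backlog-weighted net inflow of the queues. Their main result, \cite[Theorem~1]{chen}, is a cost-backlog tradeoff $[\epsilon,1/\epsilon]$ for this rule.

Results of this kind start by squaring the queue recursion~\cite{tassiulas,neelybook}, which takes one line. The difficulty lies in the benchmark. It ranges over all stable policies, including those that are nonstationary or know the future. The decisions of such a policy can be correlated with the backlogs of the online rule, so they cannot simply be substituted into the drift bound.

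Existing proofs first replace the benchmark by a static one. The primal approach shows that a stable policy obeys time-average rate constraints, and that stationary randomized policies approach the optimum under these constraints; see \cite[Theorems~2.8 and~4.5]{neelybook} and \cite{neelystab}. Its shortest account known to us, \cite[Section~II]{neelysimple}, works with the compact convex closure of the achievable expectations and quotes the reduction from~\cite{neelybook}. The work in~\cite{huang}, which also covers Markov states, obtains cost and backlog from two bounds on a dual function. It relates that function to the benchmark through a convexified program and Carath\'eodory's theorem. The analysis in~\cite{chen}, like that in~\cite{learn}, passes to a time-average relaxation, then to a stationary problem, and then to its dual. For the backlog it repeats the drift calculation, using a lemma whose proof is omitted.

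In this paper, we leave the benchmark as it is. The online rule and its competitor are given separate time indices and are compared through an independent copy of the backlog. This yields one inequality, valid for every horizon of the rule and every slot of the competitor. Averaging it over the slots of a stable policy bounds the cost. Applying it to one slot of a policy with slack bounds the backlog. This proof uses no external result.

We also settle two points in the statement of \cite[Theorem~1]{chen}. First, its cost gap $\epsilon B$ does not grow with the number $N$ of VMs, and is false as printed. We prove that it is correct for the cost \emph{per VM}, and that the resulting factor $N$ is of the right order. Second, the theorem asserts, before assuming slackness, that the rule costs at least the optimum. This is immediate when the rule is stable, but stability is only proved under slackness. We prove the assertion whenever some stable policy exists. The two-timescale and learn-and-adapt extensions \cite[Theorems~2 and~3]{chen} are not considered here.

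The closest idea comes from finite-horizon online allocation. Balseiro, Lu and Mirrokni \cite[Proposition~1 and Theorem~1]{balseiro} compare an online dual method directly with the hindsight optimum, by weak duality at the averaged multiplier. Our inequality is a form of that argument. The difference is that the competitor's horizon is detached from that of the rule, which lets queue stability replace a hard budget and lets the same inequality bound the backlog. The observation that every slot of an arbitrary policy has the correct state distribution also underlies \cite[Lemma~2]{neelystab}, where it is used to construct a stationary policy.

Section~II recalls the model, with notation in Table~I. Section~III presents the inequality and the theorem. Section~IV tests the bounds on a solvable example, and Section~V concludes.

\section{System Model}

\begin{table}[t]
\caption{Notation}
\centering
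\begin{tabular}{l|p{5.6cm}}
\hline
$s^t$, $R^t$ & State and exogenous arrivals in slot $t$\\
$\F$ & Set of admissible rate vectors\\
$r$, $o$, $g$ & Inflow, offered outflow, and net inflow\\
$x^t$, $A(t)$, $\epsilon Z(t)$ & Decision, backlog, and multiplier of the online rule\\
$y^t$, $A^y(t)$ & Decision and backlog of a policy $y$\\
$|\cdot|$, $\|\cdot\|$, $\one$ & $\ell_1$ norm, Euclidean norm, all-ones vector\\
\hline
\end{tabular}
\end{table}

We use the model of~\cite{chen} in vector form. Inequalities and maxima of vectors are entrywise. There are $N$ VMs, $K$ VNFs and a finite set $\mathcal{I}$ of service types. VM $n$ keeps queues $Q^i_{kn}$ of services that await VNF $k$, and queues $q^i_{kn}$ of processed services that await forwarding. There are at most $2NK|\mathcal{I}|$ queues in all.

A decision $x$ lists the link rates $u^i_{k,ab}$ and $v^i_{k,ab}$ and the processing rates $p^i_{kn}e_{kn}$. The placement indicator $e_{kn}$ affects the cost and the queues only through this product. Each coordinate of $x$ belongs to one \emph{resource}, which is a directed link or a processor:
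\begin{itemize}
\item A link coordinate drains one queue at the sending VM and feeds one $Q$-queue at the receiving VM.
\item A processor coordinate drains one $Q$-queue. It feeds one $q$-queue of the same VM, unless the service is complete and leaves.
\end{itemize}
The compact set $\F$ consists of all $x\ge0$ in which each resource has at most one nonzero coordinate, not exceeding its capacity. Capacities are positive, and are at most $l^{\max}$ for links and $p^{\max}$ for processors. Each VM has at most $N^{\max}$ incoming and at most $N^{\max}$ outgoing links.

The state $s^t$ consists of the arrivals $R^t$ to the $Q$-queues, with entries in $[0,R^{\max}]$, and one nonnegative price of finite mean per resource. The states are i.i.d.\ over $t=0,1,\ldots$ The cost $\Phi(x,s)\ge0$ is the sum of the squared coordinates of $x$, each multiplied by the price of its resource.

Let $r(x,s)\ge0$ and $o(x)\ge0$ be the inflow and the offered outflow of the queues, and let $c$ bound the entries of $r$. The net inflow is $g(x,s):=r(x,s)-o(x)=R+Gx$ for a fixed matrix $G$.

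A \emph{policy} $y$ is any random sequence $y^t\in\F$. It may depend on all states, past and future. From a fixed initial backlog $A(0)\ge0$, its queues follow
\begin{align}
A^y(t+1)&=[A^y(t)-o(y^t)]^++r(y^t,s^t)\notag\\
&=\max\{A^y(t)+g(y^t,s^t),\;r(y^t,s^t)\}.\label{eq:queue}
\end{align}
The policy is \emph{stable} if $\limsup_T\frac1T\sum_{t<T}\E|A^y(t)|<\infty$. Writing $\bar\Phi^y_T:=\frac1T\sum_{t<T}\E\,\Phi(y^t,s^t)$, the benchmark is
\begin{equation}\label{eq:opt}
\Phi^*:=\inf_{y\text{ stable}}\ \limsup_{T\to\infty}\bar\Phi^y_T .
\end{equation}
As in~\cite{neelybook}, we use upper limits where~\cite{chen} takes the existence of limits for granted.

\section{Direct Analysis of the Online Optimization of NFV}

\subsection{Dual gradient and a comparison inequality}

For a stepsize $\epsilon>0$, the rule of \cite[(16)]{chen} chooses
\begin{equation}\label{eq:rule}
x^t\in\argmin_{x\in\F}\ \{\Phi(x,s^t)+\epsilon Z(t)\cdot g(x,s^t)\},
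\end{equation}
with ties broken measurably and without reference to future states. Let $A(t)$ and $\bar\Phi_T$ be its backlog and average cost.

Two versions of the multiplier $\epsilon Z(t)$ appear in~\cite{chen}, and we treat them together. One is $Z(t)=A(t)$. The other is the projected update\footnote{In \cite[(17)]{chen} the projection is misprinted around the increment alone; compare \cite[(14)]{chen}. Likewise, ``$\le\infty$'' in \cite[(5)]{chen} stands for ``$<\infty$.''} $Z(t+1)=[Z(t)+g(x^t,s^t)]^+$ with $Z(0)=A(0)$. In both versions, induction on the second line of \eqref{eq:queue} gives the familiar comparison (cf.\ \cite[Proposition~5]{sinha})
\begin{equation}\label{eq:AZ}
A(t)\le Z(t)+c\one .
\end{equation}
Both versions also satisfy $0\le Z(t+1)\le[Z(t)-o]^++r$, with $r$, $o$ and $g$ evaluated at $(x^t,s^t)$. Squaring gives the classical bound
\begin{equation}\label{eq:square}
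\|Z(t+1)\|^2\le\|Z(t)\|^2+2Z(t)\cdot g+\|r\|^2+\|o\|^2 .
\end{equation}
Define the deterministic quantities
\begin{align*}
B_0&:=\tfrac12\,\E\max_{x\in\F}\big(\|r(x,s^0)\|^2+\|o(x)\|^2\big),\\
\bar Z_T&:=\frac1T\sum_{t<T}\E Z(t)\ \ge 0,\\
J_T&:=\bar\Phi_T-\epsilon B_0+\frac{\epsilon}{2T}\big(\E\|Z(T)\|^2-\|A(0)\|^2\big).
\end{align*}
Both halves of the tradeoff come from the next lemma.

\begin{lemma}\label{lem:main}
For every horizon $T\ge1$, every slot $\tau\ge0$, and every random decision $y\in\F$, however it depends on the states,
\begin{equation}\label{eq:main}
J_T\le\E\,\Phi(y,s^\tau)+\epsilon\,\bar Z_T\cdot\E\,g(y,s^\tau).
\end{equation}
\end{lemma}

\begin{proof}
Let $h(z,s):=\min_{x\in\F}\{\Phi(x,s)+\epsilon z\cdot g(x,s)\}$. Fix $t$, and let $Z'$ be a copy of $Z(t)$ that is independent of $(y,s^\tau)$. Since $Z(t)$ is independent of $s^t$, the pairs $(Z(t),s^t)$ and $(Z',s^\tau)$ have the same law. By \eqref{eq:square} and \eqref{eq:rule},
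\begin{align*}
&\E\,\Phi(x^t,s^t)-\epsilon B_0+\tfrac\epsilon2\,\E\big[\|Z(t+1)\|^2-\|Z(t)\|^2\big]\\
&\qquad\le\E\,h(Z(t),s^t)=\E\,h(Z',s^\tau)\\
&\qquad\le\E\,\Phi(y,s^\tau)+\epsilon\,\E Z(t)\cdot\E\,g(y,s^\tau).
\end{align*}
Averaging over $t<T$ gives \eqref{eq:main}.
\end{proof}

\subsection{Asymptotic optimality and stability}

The second lemma serves only to express $B_0$ in terms of the constant printed in~\cite{chen},
\[
B:=\tfrac92(N^{\max}l^{\max})^2+\tfrac32\big((R^{\max})^2+(p^{\max})^2\big).
\]

\begin{lemma}\label{lem:const}
If a stable policy exists, then $B_0\le NB$.
\end{lemma}

\begin{proof}
Put $d=N^{\max}l^{\max}$ and $p=p^{\max}$. At each VM the outflows sum to at most $d+p$, the links feed at most $d$ to the $Q$-queues, and the processor feeds at most $p$ to the $q$-queues. Hence
\[
\|o\|^2+\|r\|^2\le N\big[(d+p)^2+2d^2+p^2\big]+2\|R\|^2 .
\]
Links conserve traffic, so \eqref{eq:queue} gives $\E|A^y(t)|\ge t(\E|R|-Np)$. Stability therefore forces $\E|R|\le Np$, and so $\E\|R\|^2\le NpR^{\max}$. Using $2ap\le2a^2+p^2/2$ for $a=d$ and $a=R^{\max}$, we get $2B_0/N\le5d^2+3p^2+2(R^{\max})^2\le2B$.
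\end{proof}

We can now state \cite[Theorem~1]{chen} with its constant corrected.

\begin{theorem}\label{thm}
In the i.i.d.\ model of Section~II, run \eqref{eq:rule} with any $\epsilon>0$ and either version of $Z(t)$. If a stable policy exists, then
\begin{subequations}
\begin{equation}\label{eq:cost}
\Phi^*\le\limsup_{T\to\infty}\bar\Phi_T\le\Phi^*+\epsilon NB .
\end{equation}
If some stationary policy $y$ has slack $\zeta>0$, that is, $\E\,g(y^0,s^0)\le-\zeta\one$, then the rule itself is stable, and
\begin{equation}\label{eq:backlog}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|A(t)|
\le\frac{\E\,\Phi(y^0,s^0)}{\zeta\epsilon}+C_0 ,
\end{equation}
\end{subequations}
where $C_0:=NB/\zeta+2NK|\mathcal{I}|c$. In particular, the time-average backlog is $\mathcal{O}(1/\epsilon)$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Appendix~A gives the upper bound in \eqref{eq:cost}, and Appendix~B completes the theorem under slackness. Appendix~C is needed only for the lower bound in \eqref{eq:cost} without slackness.
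\end{proof}

The existence of a stable policy only says that problem \eqref{eq:opt} is feasible, as is implicit in~\cite{chen}. Lemma~\ref{lem:main} also explains why knowledge of the future is of little help. If the long-run cost of a policy is below $J_T$, then its expected backlog, weighted by the fixed vector $\bar Z_T$, grows linearly in time. The average multiplier of the online rule thus certifies that every such policy is unstable.

\begin{remark}
The squaring step \eqref{eq:square} and the use of minimality in \eqref{eq:rule} are shared with the earlier proofs. Three other steps are removed: deriving time-average rate constraints from stability, reducing the constrained problem to a stationary one, and running a separate drift argument for the backlog. The first two are replaced by the independent copy in Lemma~\ref{lem:main}, and by the fact that a nonnegative sequence with bounded averages has a bounded subsequence. Appendix~C is longer than the rest of the proof, but it has no counterpart in~\cite{chen}. It also shows that every limit point of $\bar\Phi_T$ obeys the bounds in \eqref{eq:cost}.
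\end{remark}

\section{A Closed-Form Test}

Consider a ring of $N\ge3$ VMs and one service type, which consists of a single VNF. Each VM then has one queue. Let all prices and capacities be $1$, and let $A(0)=0$ and $0<\epsilon\le2$. In slot $t$, every VM receives the same amount $\xi_t\in\{0,1\}$, drawn by a fair coin. Here $N^{\max}=2$ and $B=21$, and processing at full rate has slack $1/2$.

By induction, all queues have a common length $Q(t)\le2/\epsilon$. Indeed, \eqref{eq:rule} then leaves the links idle and processes at the rate $p_t=\epsilon Q(t)/2\le\min\{1,Q(t)\}$. The two versions of $Z(t)$ therefore coincide, and
\[
p_{t+1}=(1-\epsilon/2)\,p_t+(\epsilon/2)\,\xi_t\in[0,1].
\]
It follows that $\E p_t\to1/2$ and $\operatorname{Var}p_t\to\epsilon/(16-4\epsilon)$, so that
\[
\bar\Phi_T\to\frac N4+\frac{N\epsilon}{16-4\epsilon},\qquad \E|A(t)|\to\frac N\epsilon .
\]

Now take the policy that leaves the links idle and processes at the constant rate $1/2+\delta$, where $0<\delta\le1/2$. Squaring as in \eqref{eq:square}, each of its queues obeys $\E Q(t+1)^2\le\E Q(t)^2-2\delta\,\E Q(t)+2$, so it is stable. Letting $\delta\to0$ gives $\Phi^*\le N/4$.

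The cost gap of the rule thus exceeds $N\epsilon/16$. For $N\ge336$, this violates the bound $\epsilon B$ of \cite[(18a)]{chen} at every $\epsilon\in(0,2]$. The slip occurs in \cite[Appendix~A]{chen}, where the per-queue constants are not summed over the queues. The example also shows that the orders $N\epsilon$ and $1/\epsilon$ in Theorem~\ref{thm} cannot be improved.

Finally, a policy with slack $\zeta$ has a mean total processing rate of at least $N(1/2+\zeta)$ here. By Jensen's inequality, it costs at least $N(1/2+\zeta)^2>\Phi^*$. A stationary policy that is optimal and has positive slack, as asserted in \cite[Lemma~2]{chen}, therefore need not exist. Our proof does not use one.

\section{Conclusions}

For i.i.d.\ states, one comparison inequality was shown to give both the $\mathcal{O}(\epsilon)$ cost gap of online service chaining on a stabilizable platform and, under slackness, its $\mathcal{O}(1/\epsilon)$ backlog. The non-causal benchmark was handled directly, without reduction to stationary policies. The published constant was found to hold per VM but not for the whole platform, and the lower bound on the cost was proved without slackness.

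\appendix

\subsection{Proof of the upper bound in \eqref{eq:cost}}

Let $y$ be a stable policy. By \eqref{eq:queue}, $g(y^\tau,s^\tau)\le A^y(\tau+1)-A^y(\tau)$. Applying \eqref{eq:main} to $y^\tau$ and averaging over $\tau<S$ gives
\[
J_T\le\bar\Phi^y_S+\frac\epsilon S\,\bar Z_T\cdot\E A^y(S).
\]
By stability, $\E|A^y(S)|$ is bounded along some sequence $S\to\infty$. With $T$ fixed, the last term tends to zero along that sequence. Taking the infimum over $y$, we obtain
\begin{equation}\label{eq:J}
J_T\le\Phi^*\qquad\text{for all }T\ge1 .
\end{equation}
Thus $\bar\Phi_T\le\Phi^*+\epsilon B_0+\epsilon\|A(0)\|^2/(2T)$. Let $T\to\infty$ and use Lemma~\ref{lem:const}. \hfill$\square$

\subsection{Proof of \eqref{eq:backlog} and of the lower bound under slackness}

Applying \eqref{eq:main} to the decision $y^0$ with slack $\zeta$ gives
\[
\epsilon\zeta|\bar Z_T|\le\E\,\Phi(y^0,s^0)+\epsilon B_0+\frac{\epsilon\|A(0)\|^2}{2T}.
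\]
By \eqref{eq:AZ}, the rule is stable. Hence Lemma~\ref{lem:const} applies, and \eqref{eq:backlog} follows. Being stable, the rule is one of the policies in \eqref{eq:opt}, so $\Phi^*\le\limsup_T\bar\Phi_T$. \hfill$\square$

\subsection{Proof of the lower bound in \eqref{eq:cost} without slackness}

Fix a stable policy $y$ and a horizon $T$. We construct a stable non-causal policy $w$ whose cost is at most $\bar\Phi_T+o(1)$ as $T\to\infty$. This proves $\Phi^*\le\liminf_T\bar\Phi_T$.

We use Hoffman's bound~\cite{hoffman}: for each real matrix $M$ there is a constant $H$ such that, for all vectors $b$ and $X$, the distance from $X$ to $\{X':MX'\le b\}$ is at most $H\|[MX-b]^+\|$, provided that this set is nonempty.

Rescale the coordinates of $x$ so that all capacities are $1$. Below, $C$ denotes constants that may depend on the model, $\epsilon$ and $y$, but not on $T$, the slot, or the block.

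Let block $m\ge0$ consist of the slots $mT,\ldots,(m+1)T-1$. On each block, simulate a fresh run of the rule from $A(0)$. Denote its decisions by $\hat x^t$, their sum by $X_m$, and its final value of $Z$ by $Z_m$. Let $\rho_m$ be the sum of the arrivals in the block. The run has expected cost $T\bar\Phi_T$. By $Z(t+1)\ge Z(t)+g$ and by \eqref{eq:J}, respectively,
\begin{equation}\label{eq:run}
\rho_m+GX_m\le Z_m,\qquad\E|Z_m|\le C\sqrt T .
\end{equation}

\emph{1) Correcting the totals.} Consider the vectors $X\ge0$ whose coordinates sum to at most $T$ on each resource and which satisfy
\begin{equation}\label{eq:poly}
\rho_m+GX\le A^y((m+1)T)-A^y(mT).
\end{equation}
They form a polyhedron with a fixed constraint matrix. It is nonempty, since it contains the sum of the $y^t$ over the block. By \eqref{eq:run}, $X_m$ violates \eqref{eq:poly} by at most $Z_m+A^y(mT)$, and it satisfies the other constraints. By Hoffman's bound, the Euclidean projection $X'_m$ of $X_m$ onto the polyhedron obeys
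\begin{equation}\label{eq:hoff}
|X'_m-X_m|\le C\big(|Z_m|+|A^y(mT)|\big).
\end{equation}

\emph{2) Rounding.} We carry remainders forward, starting from $\kappa_0=0$. On each resource, take as many whole units as possible, up to $T$ in total, from the coordinates of $X'_m+\kappa_m$, in a fixed order. Call the resulting integer vector $Y_m$, and set $\kappa_{m+1}:=X'_m+\kappa_m-Y_m\ge0$. If fewer than $T$ units are taken on a resource, each of its new remainders is below $1$. If $T$ units are taken, the sum of its remainders does not increase. Hence $|\kappa_m|\le C$ and $|Y_m-X'_m|\le C$ for all $m$.

\emph{3) Scheduling.} Fix a block and a resource, let $j$ range over the coordinates of the resource, and put $\delta:=\sum_j|Y_{m,j}-X_{m,j}|$. Assign each slot to the coordinate that $\hat x^t$ uses, or to the first coordinate if the resource is idle. Coordinate $j$ then owns $n_j\ge X_{m,j}$ slots, and $\sum_jn_j=T\ge\sum_jY_{m,j}$.

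As long as some $j$ owns fewer than $Y_{m,j}$ slots, some $j'$ owns more than $Y_{m,j'}$. Transfer one slot from $j'$ to $j$ and set its rate to zero. There are $\sum_j[Y_{m,j}-n_j]^+\le\delta$ transfers, so the totals are afterwards within $2\delta$ of their targets in $\ell_1$. Each $j$ now owns at least $Y_{m,j}$ slots. Its rates can therefore be raised, or else lowered, within $[0,1]$ until they sum to $Y_{m,j}$.

Doing this for all blocks and resources, with all choices made in a fixed order, defines a policy $w^t\in\F$ with block sums $Y_m$ and
\begin{equation}\label{eq:close}
\sum_{t\in\text{block }m}|w^t-\hat x^t|\le3|Y_m-X_m| .
\end{equation}

\emph{4) Stability.} By \eqref{eq:poly}, the net inflow of $w$ over blocks $m_1,\ldots,m_2-1$ is at most
\[
A^y(m_2T)+G(\kappa_{m_1}-\kappa_{m_2})\le A^y(m_2T)+C\one .
\]
Any window of slots $k,\ldots,t-1$ consists of whole blocks and fewer than $2T$ other slots. Since $g$ and the increments of $A^y$ are bounded, the net inflow over the window is at most $A^y(t)+CT\one$. Unrolling \eqref{eq:queue}, as in Lindley's formula~\cite{lindley}, gives
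\[
A^w(t)\le C\one+\max_{0\le k\le t}\sum_{\tau=k}^{t-1}g(w^\tau,s^\tau)\le A^y(t)+CT\one .
\]
Hence $w$ is stable.

\emph{5) Cost.} Let $k=\lceil\sqrt T\rceil$. Comparing $A^y(mT)$ with the backlogs in the first $k$ slots of its block, we have
\[
|A^y(mT)|\le Ck+\frac1k\sum_{t\in\text{block }m}|A^y(t)| .
\]
As $y$ is stable, the upper limit of the averages of $\E|A^y(mT)|$ over $m$ is at most $C\sqrt T$. Together with \eqref{eq:run}, \eqref{eq:hoff}, \eqref{eq:close} and Step~2, this gives
\[
\limsup_{S\to\infty}\frac1S\sum_{t<S}\E|w^t-\hat x^t|\le\frac C{\sqrt T}.
\]
Let $\pi_t$ be the largest price in slot $t$. Since the rates are bounded, $\Phi(w^t,s^t)-\Phi(\hat x^t,s^t)\le C\pi_t|w^t-\hat x^t|$ and $|w^t-\hat x^t|\le C$. We split according to whether $\pi_t\le T^{1/4}$. Because $w$ is stable, we conclude that
\[
\Phi^*\le\bar\Phi_T+CT^{-1/4}+C\,\E\big[\pi_0\,1_{\{\pi_0>T^{1/4}\}}\big].
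\]
The last two terms tend to zero as $T\to\infty$, since $\E\pi_0<\infty$. \hfill$\square$

\end{document}
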